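# Isolating all efficient solutions in convex multiobjective SIP: a threshold in the number of objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one small linear perturbation of a convex multiobjective problem with arbitrarily many constraints can make all of its weak efficient solutions isolated, with bounds that do not depend on the number of variables. In Euclidean and Hilbert spaces this is always possible exactly when there are at most two objectives. For two objectives the optimal order of isolation is four, and no data qualification is needed. For three objectives no finite order can be guaranteed. For four or more even well-posedness cannot be guaranteed, and three suffice for this failure if all objectives receive the same perturbation. In $\ell_s$, a generic linear perturbation of a problem with $p$ objectives makes all weak efficient solutions well-posed if $p<(s+1)/(s-1)$, and this fails if $p>(s+1)/(s-1)$.

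## 1 Introduction

Consider the problem

$$(P)\qquad \text{minimize } f(x):=(f_1(x),\dots,f_p(x))\quad\text{subject to } g_t(x)\le 0,\ t\in T,$$

whose *decision space* $X$ is a real reflexive Banach space. Here $p\ge2$, the $f_i:X\to\mathbb R$ are continuous and convex, the $g_t$ are lower semicontinuous (lsc) and convex, and $T$ is arbitrary. For $X=\mathbb R^n$ and $T$ infinite, this is a convex multiobjective semi-infinite program.

Throughout, $(P)$ is *bounded*: its feasible set $S$ is nonempty and bounded, and $f$ is bounded on $S$. It is *normalized* if $S$ lies in the closed unit ball $\mathbb B$ and $f(S)\subseteq[0,1]^p$. This can be arranged by rescaling $x$ and by translating and rescaling $f$.

Given a bounded linear map $C:X\to\mathbb R^p$, we write $(P_C)$ for the problem with objective $f+C$. A *tilt* is a perturbation common to all objectives. For $w\in X^*$, the tilted problem $(P_w)$ has objective $f_w:=f-\langle w,\cdot\rangle\mathbf 1$, where $\mathbf 1=(1,\dots,1)$.

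For an objective $F$, put $d_F(x,y):=\max_i\{F_i(x)-F_i(y)\}$. We use three solution concepts. A point $\hat x\in S$ is

- *weak efficient* if $d_F(x,\hat x)\ge0$ for all $x\in S$;
- *well-posed* (cf. [4]) if it is weak efficient and every sequence $x^k\in S$ with $d_F(x^k,\hat x)\to0$ converges to $\hat x$ in norm;
- *isolated of order $q$* (cf. [8]) if, for some $\nu>0$, $d_F(x,\hat x)\ge\nu\|x-\hat x\|^q$ for all $x\in S$.

Goberna and Kanzi [9] characterize isolated solutions of order one through tilts, and propose isolation as the basis for the sensitivity analysis of $(P_C)$. Their sketch treats an isolated solution as the only efficient one. This need not be so: for $f(x)=(x,-x)$ on $[-1,1]$, every feasible point is isolated of order one. To control the efficient set one must therefore isolate *all* of its points at once, and one must allow orders above one, as linear optimization over a disc shows.

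With a single objective in a Hilbert space, an arbitrarily small tilt always gives well-posedness, by Stegall's principle [17], and even isolation of order two [3, 6]. We determine how far this extends to several objectives.

**Theorem 1 (Threshold in Hilbert space).**

(i) *Let $X$ be a Hilbert space of any dimension, let $p=2$, and let $(P)$ be normalized. For each $\eta\in(0,1]$ there is $w$ with $\|w\|\le\eta$ such that every weak efficient solution $\hat x$ of $(P_w)$ satisfies*
$$d_{f_w}(x,\hat x)\ge 2^{-12}\eta^2\|x-\hat x\|^4\qquad\forall x\in S.$$

(ii) *For each $p\ge2$ there is a bounded linear problem in $\ell_2$, with $T$ countable, such that every $(P_C)$ with $\|C\|<1$ has a weak efficient solution which is*

- *not isolated of any order $q<4$, if $p=2$;*
- *not isolated of any order, if $p=3$;*
- *not well-posed, if $p\ge4$.*

(iii) *For $p=3$ there is a bounded linear problem in $\ell_2$ such that every $(P_w)$ with $\|w\|\le1/4$ has a weak efficient solution which is not well-posed.*

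Thus Stegall's principle, with one functional as perturbation, extends to the whole weak efficient set in Hilbert space if and only if $p\le2$. Isolation of finite order has the same threshold, even when each objective is perturbed separately. Part (ii) has a counterpart for ordinary linear programs in $\mathbb R^n$ (Theorem 11).

The scalar principle holds in every reflexive space. The multiobjective one depends on finer geometry.

**Theorem 2 (Threshold in $\ell_s$).** *Let $X=\ell_s$, $1<s<\infty$.*

(i) *If $p<\frac{s+1}{s-1}$, then for every bounded problem there is a dense $G_\delta$ set of maps $C$ for which all weak efficient solutions of $(P_C)$ are well-posed.*

(ii) *If $p>\frac{s+1}{s-1}$, there is a bounded linear problem for which no sufficiently small $C$ has this property.*

We do not settle well-posedness under general $C$ when $p=\frac{s+1}{s-1}$. In the Hilbert case, $p=3$, Theorem 1 excludes every finite order and, for tilts, well-posedness itself.

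The nearest earlier works are the following.

- Vector variational principles [7] and genericity theorems for well-posedness [16] use nonlinear perturbations and produce *one* well-behaved solution.
- Generic linear perturbations of the whole efficient set are studied in [10, 11], for smooth strongly convex objectives on $\mathbb R^n$. Condition numbers under tilts are studied in [2], for $C^{1,1}$ data.
- The theorem of Ewald, Larman and Rogers [5] gives qualitative uniqueness in a fixed finite dimension. We use it in Section 4.
- Matoušek and Matoušková [15] built a norm on $\ell_2$ whose points of Fréchet differentiability form an Aronszajn null set. Our first counterexample follows their idea of modifying a ball at a dense set of places, in ever new coordinate directions, and estimating measures on finite-dimensional subspaces. The addition here is a count sharp enough to match the positive results.
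- Thresholds linking a dimension to asymptotic smoothness occur, for porous sets and nonlinear surfaces, in [13].

To our knowledge, Theorems 1(i) and 2(i) are the first linear perturbation principles for the whole efficient set in infinite dimension.

Section 2 contains the notation and a basic inequality. Sections 3 and 4 prove the positive results. Sections 5 and 6 give the counterexamples for general perturbations and for tilts.

## 2 The gap function and a basic inequality

In $\mathbb R^p$ we write $a\cdot b$ and $|a|$ for the scalar product and the Euclidean norm, and inequalities are componentwise. The simplex of weights is $\Delta:=\{\lambda\ge0:\lambda\cdot\mathbf 1=1\}$.

In $\ell_s$ and in its dual $\ell_\alpha$, where $\alpha:=s/(s-1)$, the unit vectors are $e_k$. We write $P_n$ for the projection onto the first $n$ coordinates, with $P_0=0$, and $Q_n:=I-P_n$. Note that
$$p<\tfrac{s+1}{s-1}\iff\tfrac{p+1}2<\alpha .$$

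Besides the minimax theorem, we use two classical results.

- **Stegall's principle** [17]. Let $\varphi$ be lsc and bounded below on a nonempty closed bounded convex subset of a reflexive space. Then $\varphi+v$ attains its minimum on that set for some continuous linear functionals $v$ of arbitrarily small norm.
- **The Ewald–Larman–Rogers theorem** [5]. The directions of the segments contained in the boundary of a convex body in $\mathbb R^{m}$ form a null subset of the unit sphere.

Recall that $\hat x$ is *efficient* if $x\in S$ and $F(x)\le F(\hat x)$ imply $F(x)=F(\hat x)$. The implications in Diagram 1 follow directly from the definitions.

$$\text{isolated of some order}\ \Rightarrow\ \text{well-posed}\ \Rightarrow\ \text{efficient}\ \Rightarrow\ \text{weak efficient}$$

*Diagram 1*

Let $F$ be continuous and convex. Since $S$ is weakly compact, $d_F(\cdot,y)$ attains its minimum on $S$, and every minimizer is weak efficient. By the minimax theorem, the usual *gap* (or *merit*) *function* (cf. [14]) satisfies
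$$\theta_F(y):=-\min_{x\in S}d_F(x,y)=\min_{\lambda\in\Delta}\max_{x\in S}\lambda\cdot(F(y)-F(x)).\tag{1}$$
On $S$ it is nonnegative and vanishes exactly at the weak efficient solutions. These are therefore the minimizers of the functions $\lambda\cdot F$, $\lambda\in\Delta$. We also put
$$D_F(x,y):=d_F(x,y)+2\theta_F(y)\ \ge\ \theta_F(y)\ \ge\ 0\qquad(x,y\in S).$$
If $y$ is weak efficient, then $D_F(x,y)=d_F(x,y)$.

The next lemma shows that a single convex function detects a lack of isolation anywhere on the efficient set.

**Lemma 3 (Basic inequality).** *Let $(P)$ be normalized. There is a convex $1$-Lipschitz function $\Phi:X^*\to\mathbb R$ with the following property. If $w,z\in X^*$, $x,y\in S$ and $\varepsilon\in(0,1]$ satisfy*
$$D_{f_w}(x,y)\le\varepsilon\quad\text{and}\quad\langle z,x-y\rangle\ge2\varepsilon,$$
*then*
$$\Phi(w+z)+\Phi(w-z)-2\Phi(w)\ge\kappa_p\,\varepsilon^{(p+1)/2}.$$
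*Here $\kappa_p>0$ depends only on $p$, and one can take $\kappa_2=1/4$.*

*Proof.* Define
$$\sigma(a):=\max_{\mu\in\Delta}\{\mu\cdot a-\tfrac12|\mu|^2\}.$$
This function is nondecreasing in each coordinate, $\sigma(a+\tau\mathbf 1)=\sigma(a)+\tau$, and $\sigma(a)\le\frac12|a|^2$. Let $\Omega$ be the ball of radius $\sqrt p+1$ about $0$ in the hyperplane $H:=\mathbf 1^\perp$. For $b\in\Omega$ put
$$m(b,w):=\sup_{x'\in S}\{\langle w,x'\rangle-\sigma(f(x')+b)\}=-\inf_{x'\in S}\sigma(f_w(x')+b).$$
This is continuous in $b$, and convex and $1$-Lipschitz in $w$. Let $\Phi(w)$ be its mean over $b\in\Omega$.

Put $F:=f_w$, and let $\lambda$ attain the minimum in (1) at $y$. Write $\lambda-F(y)=b_0-\tau\mathbf 1$ with $b_0\in H$. Then $b_0$ is the orthogonal projection of $\lambda-f(y)\in[-1,1]^p$ onto $H$, so $|b_0|\le\sqrt p$.

Fix $b=b_0+\beta\in\Omega$. Then $F(y)+b=\lambda+\beta+\tau\mathbf 1$. Set $\sigma_y:=\sigma(F(y)+b)$. For every $x'\in S$,
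$$\begin{aligned}\sigma(F(x')+b)&\ge\lambda\cdot(F(y)+b)-\theta_F(y)-\tfrac12|\lambda|^2\\&=\tau+\tfrac12|\lambda+\beta|^2-\tfrac12|\beta|^2-\theta_F(y)\\&\ge\sigma_y-\tfrac12|\beta|^2-\theta_F(y).\end{aligned}$$
Hence $m(b,w)\le-\sigma_y+\frac12|\beta|^2+\theta_F(y)$. Testing the supremum at $x$ and at $y$ gives
$$m(b,w+z)\ge\langle z,x\rangle-\sigma_y-d_F(x,y),\qquad m(b,w-z)\ge-\langle z,y\rangle-\sigma_y .$$
Therefore
$$m(b,w+z)+m(b,w-z)-2m(b,w)\ge\langle z,x-y\rangle-D_F(x,y)-|\beta|^2\ge\varepsilon-|\beta|^2 .$$
The left side is also nonnegative, by convexity. The ball $\{|\beta|\le\sqrt\varepsilon\}$ about $b_0$ lies in $\Omega$, and $\dim H=p-1$. Integrating $(\varepsilon-|\beta|^2)_+$ gives the claim. For $p=2$ the constant is $\frac43\big/\big(2(\sqrt2+1)\big)>\frac14$. ∎

The matching upper bound comes from a standard argument, as in [3].

**Lemma 4 (Choice of the tilt).** *Let $\Phi:X^*\to\mathbb R$ be $1$-Lipschitz, $\alpha>1$ and $\eta>0$. There is $w$ with $\|w\|\le\eta$ such that, for all $z\in X^*$,*
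$$\Phi(w+z)+\Phi(w-z)-2\Phi(w)\le2\eta^{1-\alpha}\big(\|w+z\|^\alpha+\|w-z\|^\alpha-2\|w\|^\alpha\big).$$

*Proof.* By Stegall's principle there is $v\in\mathbb B$ such that
$$\psi(u):=2\eta^{1-\alpha}\|u\|^\alpha-\Phi(u)+\langle u,v\rangle$$
attains its minimum over $\{\|u\|\le\eta\}$ at some $w$. For $\|u\|\ge\eta$ the first term is at least $2\|u\|$, so $\psi(u)\ge\psi(0)$. Thus $w$ is a global minimizer, and $\psi(w+z)+\psi(w-z)\ge2\psi(w)$ is the assertion. ∎

## 3 Isolated efficiency for two objectives

The following result contains Theorem 1(i).

**Theorem 5 (Quartic growth on the whole efficient set).** *Let $X$ be a Hilbert space, let $p=2$, let $(P)$ be normalized, and let $\eta\in(0,1]$. Put $\nu:=2^{-12}\eta^2$. There is $w$ with $\|w\|\le\eta$ such that*
$$D_{f_w}(x,y)\ge\nu\|x-y\|^4\qquad\forall x,y\in S.\tag{2}$$

*Proof.* Take $\Phi$ from Lemma 3 and $w$ from Lemma 4 with $\alpha=2$. By the parallelogram law,
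$$\Phi(w+z)+\Phi(w-z)-2\Phi(w)\le4\|z\|^2/\eta .$$
Let $r:=\|x-y\|\le2$. We may assume $r>0$ and $D_{f_w}(x,y)<1$. For any $\varepsilon\in(D_{f_w}(x,y),1]$, Lemma 3 applies to $z:=2\varepsilon(x-y)/r^2$. It gives
$$\tfrac14\varepsilon^{3/2}\le\frac{16\varepsilon^2}{\eta r^2},$$
that is, $\varepsilon\ge\nu r^4$. ∎

This yields a sensitivity analysis of the entire efficient set. Recall the gap function of [9],
$$\vartheta(y,\xi,\lambda):=\sup_{x\in S}\sum_i\lambda_i\langle\xi_i,y-x\rangle,\qquad \lambda\in\Delta,\ \xi_i\in\partial F_i(y).$$

**Corollary 6 (Compactness, error bound and stability).** *In Theorem 5, let $F:=f_w$ and let $E$ be the weak efficient set of $(P_w)$.*

(i) *The set $E$ is norm compact and consists of efficient solutions.*

(ii) *For all $y\in S$ and all $\xi,\lambda$ as above,*
$$\nu\operatorname{dist}(y,E)^4\le\theta_F(y)\le\vartheta(y,\xi,\lambda).$$

(iii) *Let $\tilde F$ be continuous and convex, with $|\tilde F_i-F_i|\le\varepsilon$ on $S$ for $i=1,2$. Then its weak efficient set $\tilde E$ is at Hausdorff distance at most $(2\varepsilon/\nu)^{1/4}$ from $E$.*

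*Proof.* (i) Efficiency follows from Diagram 1. Let $\tau:=f_1-f_2$. For $x,y\in E$, the two components of $F(x)-F(y)$ are neither both positive nor both negative. Hence
$$\nu\|x-y\|^4\le d_F(x,y)\le|\tau(x)-\tau(y)|.$$
Since $\tau(S)\subseteq[-1,1]$, the set $E$ is totally bounded. It is closed because $\theta_F$ is lsc.

(ii) A minimizer $x$ of $d_F(\cdot,y)$ belongs to $E$ and has $D_F(x,y)=\theta_F(y)$, so (2) gives the first inequality. The second follows from (1) and the subgradient inequality.

(iii) If $y\in\tilde E$, then $\theta_F(y)\le2\varepsilon$ and (ii) applies. If $y\in E$, a minimizer $x$ of $d_{\tilde F}(\cdot,y)$ lies in $\tilde E$ and has $D_F(x,y)=d_F(x,y)\le2\varepsilon$, so (2) applies. ∎

**Remark 7.** Let $p=2$ and $X=\ell_s$ with $2\le s<3$. Clarkson's inequality gives $\|w+z\|^\alpha+\|w-z\|^\alpha-2\|w\|^\alpha\le2\|z\|^\alpha$. Taking $z$ proportional to a norming functional of $x-y$, the same proof gives isolation of order $2s/(3-s)$. Theorem 10 shows that this order is optimal.

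## 4 Generic well-posedness in $\ell_s$

The following uniform statement implies Theorem 2(i).

**Theorem 8 (Generic uniform well-posedness).** *Let $X=\ell_s$ and $(p+1)/2<\alpha$. For a dense $G_\delta$ set of maps $C$, any sequences $x^k,y^k\in S$ with $D_{f+C}(x^k,y^k)\to0$ satisfy $\|x^k-y^k\|\to0$.*

*Proof.* For a seminorm $\pi$ on $X$ and $r>0$, let
$$U(\pi,r):=\big\{C:\ \inf\{D_{f+C}(x,y):x,y\in S,\ \pi(x-y)\ge r\}>0\big\},$$
with $\inf\emptyset=\infty$. This set is open, since
$$|D_{f+C}-D_{f+C'}|\le3\operatorname{diam}(S)\|C-C'\|.$$
Put $V_r:=\bigcup_nU(\|Q_n\cdot\|,r)$, and let $W_{j,r}$ be the set $U(\pi,r)$ for $\pi(x)=|x_j|$. A map lying in all $V_r$ and all $W_{j,r}$, with $r$ rational, has the required property. By Baire's theorem it remains to prove that each of these sets is dense.

**Step 1: $V_r$ is dense.** We may replace $f$ by $f+C$ and normalize. So it suffices to find, for a normalized problem, arbitrarily small tilts that lie in every $V_r$.

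Given $\eta>0$, take $\Phi$ and $w$ from Lemmas 3 and 4. Given $r>0$, use $(p+1)/2<\alpha$ to choose $\varepsilon\in(0,1]$ with
$$\kappa_p\varepsilon^{(p+1)/2}>4\eta^{1-\alpha}(3\varepsilon/r)^\alpha.\tag{3}$$
Then choose $n$ with $\|Q_nw\|\le\varepsilon/r$.

Suppose that $\|Q_n(x-y)\|\ge r$ and $D_{f_w}(x,y)\le\varepsilon$. There is $z=Q_nz$ with $\|z\|=2\varepsilon/r$ and $\langle z,x-y\rangle\ge2\varepsilon$. The first $n$ coordinates cancel in the following expression, so
$$\|w+z\|^\alpha+\|w-z\|^\alpha-2\|w\|^\alpha\le2(\|Q_nw\|+\|z\|)^\alpha\le2(3\varepsilon/r)^\alpha .$$
Lemmas 3 and 4 now contradict (3). Hence the tilt lies in $V_r$.

**Step 2: $W_{j,r}$ is dense.** We may assume that $x_j$ is not constant on $S$. Fix $C$, put $F:=f+C$, and take $L>\sup_S|F|+2\sup_S|x_j|$. The set
$$B:=\{(x_j,a):x\in S,\ F(x)\le a\le L\mathbf 1\}\subseteq\mathbb R^{1+p}$$
is convex with nonempty interior. It is compact, since $S$ is weakly compact and $F$ is weakly lsc.

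For $c\in\mathbb R^p$ with $|c|\le1$, put $F^c(x):=F(x)+x_jc$. Suppose that $F^c-f\notin W_{j,r}$. Then there are $x^k,y^k\in S$ with $|x^k_j-y^k_j|\ge r$ and $D_{F^c}(x^k,y^k)\to0$. In particular, $\theta_{F^c}(y^k)\to0$ and $d_{F^c}(x^k,y^k)\to0$.

Along a subsequence, $x^k\rightharpoonup x$, $y^k\rightharpoonup y$ and $F^c(y^k)\to a$. Thus $|x_j-y_j|\ge r$, $F^c(x)\le a$ and $F^c(y)\le a$. Since $\theta_{F^c}(y^k)\to0$, no $x'\in S$ has $F^c(x')<a$.

It follows that the line $\{(\tau,a-\tau c):\tau\in\mathbb R\}$ meets $B$ at $\tau=x_j$ and at $\tau=y_j$, but misses the interior of $B$. So $(1,-c)$ is the direction of a boundary segment. By the Ewald–Larman–Rogers theorem, such $c$ form a null set. Hence $F^c-f\in W_{j,r}$ for some arbitrarily small $c$. ∎

## 5 Counterexamples for arbitrary linear perturbations

We construct one feasible set in $\ell_s$ that serves for all $p$ and all surjective linear objectives. Let
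$$K:=\mathbb B+\Big\{(2^{-i}a_i)_{i\ge1}:\sum_i a_i^2\le1\Big\}.$$
This set is weakly compact and convex, with support function
$$h(u)=\|u\|_\alpha+\Big(\sum_i4^{-i}u_i^2\Big)^{1/2}.$$
Since $P_nK\subseteq K$, we can choose $v^k\in P_{k-1}K$, $k\ge1$, so that every point of $K$ is a cluster point of $(v^k)$. For $0<r\le1$, define
$$K_r:=\overline{\operatorname{conv}}\big(K\cup\{v^k+re_k:k\ge1\}\big),\qquad S:=\sum_{j\ge1}j^{-2}K_{2^{-j}}.\tag{4}$$
The set $S$ is convex. It is weakly compact, as a continuous image of the product of the weakly compact sets $K_{2^{-j}}$. Since $\ell_s$ is separable, $S$ is the solution set of countably many linear inequalities.

Fix a surjective bounded linear map $A:\ell_s\to\mathbb R^p$, scaled so that $\|A\|\le1$. The map $u(\lambda):=-A^*\lambda$ is injective, and $\|u(\lambda)\|\le|\lambda|$. Put
$$\phi_k(\lambda):=\langle u(\lambda),v^k+re_k\rangle-h(u(\lambda)),\qquad\varepsilon_k:=\max_{\lambda\in\Delta}\phi_k(\lambda)\le1 .$$
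So $\varepsilon_k$ measures how much the $k$th added point improves on $K$ in some weighted sum. Through the proof of Theorem 10, constants implied by $\lesssim$ and $\gtrsim$ depend only on $p$, $s$ and $A$.

The next count uses a volume version of the log-determinant potential from online learning [12].

**Lemma 9 (Few added points matter).** *For $0<\varepsilon\le1$,*
$$\#\{k:\varepsilon_k\ge\varepsilon\}\lesssim r^\alpha\varepsilon^{1-\alpha}\log(2/\varepsilon).$$

*Proof.* Define norms $N_k$ on $\mathbb R^p$ by
$$N_k(\lambda)^\alpha:=\varepsilon|\lambda|^\alpha+\sum_{i\ge k}|u_i(\lambda)|^\alpha .$$
Let $B_k$ be the unit ball of $N_k$, and put $\rho_k:=\max_{B_k}|u_k|^\alpha\le1$.

In polar coordinates, $\operatorname{vol}B_{k+1}/\operatorname{vol}B_k$ is the mean over $B_k$ of
$$(N_k/N_{k+1})^p=\big(1-|u_k|^\alpha/N_k^\alpha\big)^{-p/\alpha}\ge1+\tfrac p\alpha|u_k|^\alpha .$$
If $\lambda^0$ attains $\rho_k$, then $|u_k|^\alpha\ge2^{-\alpha}\rho_k$ on $\frac34\lambda^0+\frac14B_k\subseteq B_k$. Hence
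$$\frac{\operatorname{vol}B_{k+1}}{\operatorname{vol}B_k}\ge1+\tfrac p\alpha4^{-p}2^{-\alpha}\rho_k .$$
All the $B_k$ lie between the Euclidean balls of radii $2^{-1/\alpha}$ and $\varepsilon^{-1/\alpha}$. Multiplying over $k$ and taking logarithms, we get
$$\sum_k\rho_k\lesssim\log(2/\varepsilon).\tag{5}$$

Now suppose that $\phi_k(\lambda)\ge\varepsilon$ for some $\lambda\in\Delta$, and write $u=u(\lambda)$. Since $\|u\|\le1$,
$$\langle u,v^k\rangle\le h(P_{k-1}u)\le h(u)-\frac1\alpha\sum_{i\ge k}|u_i|^\alpha .$$
Therefore $ru_k\ge N_k(\lambda)^\alpha/\alpha$. As $|\lambda|\ge p^{-1/2}$,
$$\rho_k\ge\Big(\frac{u_k}{N_k(\lambda)}\Big)^\alpha\ge\frac{N_k(\lambda)^{\alpha(\alpha-1)}}{(\alpha r)^\alpha}\gtrsim\frac{\varepsilon^{\alpha-1}}{r^\alpha}.$$
Together with (5), this proves the lemma. ∎

**Theorem 10 (Failure for almost every weight).** *Let $S$ be given by (4), let $A:\ell_s\to\mathbb R^p$ be a surjective bounded linear map, and put $\gamma:=\frac{p+1}2-\alpha$. For almost every $\lambda\in\Delta$, each minimizer $\hat x$ of $\lambda\cdot Ax$ on $S$ is a weak efficient solution for $A$ which is*

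(i) *not well-posed, if $\gamma>0$;*

(ii) *not isolated of any order, if $\gamma=0$;*

(iii) *not isolated of any order $q<\alpha/|\gamma|$, if $\gamma<0$.*

*Proof.* **Step 1: exceptional weights.** For $\delta\ge0$, let
$$Z(r,\delta):=\bigcup_{k:\ \varepsilon_k>\delta}\{\lambda\in\Delta:\phi_k(\lambda)\ge0\}.$$
The function $\lambda\mapsto(\sum_i4^{-i}u_i(\lambda)^2)^{1/2}$ is an inner product norm on $\mathbb R^p$. Its Hessian at $\lambda\in\Delta$ has kernel $\mathbb R\lambda$, which is transversal to $\Delta$. So this function is strongly convex on $\Delta$.

Thus $\phi_k$ is strongly concave on $\Delta$, uniformly in $k$ and $r$. For $\varepsilon_k>0$, the set $\{\phi_k\ge0\}$ therefore has diameter $\lesssim\varepsilon_k^{1/2}$ and measure $\lesssim\varepsilon_k^{(p-1)/2}$. Group the indices according to $2^{-i}<\varepsilon_k\le2^{1-i}$. Lemma 9 gives
$$\operatorname{meas}Z(r,2^{-n})\lesssim r^\alpha\sum_{i=1}^n i\,2^{-\gamma i}\qquad(n\in\mathbb N\cup\{\infty\}).\tag{6}$$

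**Step 2: competitors.** Let $\lambda\notin Z(r,\delta)$, and let $y$ minimize $\lambda\cdot A$ on $K_r$. We claim that for every $\delta'>\delta$ there is $z\in K_r$ with
$$d_A(z,y)\le\delta',\qquad\|z-y\|\ge r/2 .\tag{7}$$
Increasing $\delta$ slightly, we may assume $\delta>0$.

Let $K'$ be the closed convex hull of $K$ and the points $v^k+re_k$ with $\varepsilon_k\le\delta$. By Lemma 9, $K_r$ is the convex hull of $K'$ and finitely many other added points. At each of those points, $\langle u(\lambda),\cdot\rangle$ is smaller than $h(u(\lambda))$, and hence smaller than its maximum on $K'$. Therefore $y\in K'$.

Consequently $\langle u(\mu),y\rangle\le h(u(\mu))+\delta$ for all $\mu\in\Delta$, that is,
$$\max_{\mu\in\Delta}\min_{v\in K}\mu\cdot A(v-y)\le\delta .$$
By the minimax theorem, some $v\in K$ has $d_A(v,y)\le\delta$. Along a subsequence with $v^k\to v$, we have $A(v^k+re_k)\to Av$, while the $k$th coordinate of $v^k+re_k-y$ tends to $r$. This proves (7).

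**Step 3: all scales together.** Choose
$$n_j:=\infty\ \text{ if }\gamma>0,\qquad n_j:=j^2\ \text{ if }\gamma=0,\qquad n_j:=\lceil q'j\rceil\ \text{ if }\gamma<0,$$
where, in the last case, $0<q'<\alpha/|\gamma|$. By (6), the measures of the sets $Z(2^{-j},2^{-n_j})$ are summable. By the Borel–Cantelli lemma, almost every $\lambda$ belongs to only finitely many of them.

Fix such a $\lambda$ and a minimizer $\hat x=\sum_jj^{-2}y^j$, with $y^j\in K_{2^{-j}}$. Each $y^j$ minimizes $\lambda\cdot A$ on $K_{2^{-j}}$. For any large $j$ and any $\delta'>2^{-n_j}$, replace $y^j$ by the point given by (7). We obtain $x\in S$ with
$$d_A(x,\hat x)\le\delta',\qquad\|x-\hat x\|\ge j^{-2}2^{-j-1}.$$

If $\gamma>0$, fix $j$ and let $\delta'\to0$ to get (i). Otherwise take $\delta'=2^{1-n_j}$ and let $j\to\infty$. This excludes all orders when $\gamma=0$, and all orders below $q'$ when $\gamma<0$. Finally, let $q'$ increase to $\alpha/|\gamma|$ along a sequence. ∎

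Take $f(x)=(x_1,\dots,x_p)$. Then $f+C$ is surjective for all small $C$, and for all $\|C\|<1$ when $s=2$. In that case $\alpha=2$ and $\gamma=(p-3)/2$. Theorems 1(ii) and 2(ii) follow.

The same obstruction rules out dimension-free bounds for ordinary linear programs.

**Theorem 11 (Failure for polytopes).** *For each $p\ge2$ there is $c_p>0$ with the following property. Let $r\in(0,1]$ and $\delta=2^{-m}\le r^2/4$, with $m\in\mathbb N$, satisfy*
$$r^2\sum_{i=1}^m i\,2^{(3-p)i/2}\le c_p .\tag{8}$$
*Let $f(x)=(x_1,\dots,x_p)$. For all large $n$ there is a polytope $S\subseteq2\mathbb B$ in the Euclidean space $\mathbb R^n$ such that every $(P_C)$ with $\|C\|\le1/2$ has a weak efficient solution $\hat x$ and a feasible point $x$ with*
$$\|x-\hat x\|\ge r/2,\qquad d_{f+C}(x,\hat x)\le2\delta .$$

For $p=2$, condition (8) permits $\delta=O(r^4\log^2(1/r))$. For $p=3$ it permits $\delta\le e^{-c/r}$, with $c>0$ a constant. For $p\ge4$ it permits $\delta\to0$ with $r$ fixed.

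*Proof.* Put $R:=\sqrt{1+r^2}$, $\tau:=\delta/(4r^2)$ and $M:=\lceil(R/r)^ne^{\tau n}\rceil$. Let $S$ be the convex hull of $M$ independent uniform points $\xi^k$ on the sphere of radius $R$.

We use the usual estimate for spherical caps (cf. [1]), which follows from the beta distribution of $\|\Pi\xi^k\|^2/R^2$. For fixed $a\in(0,R)$, a unit vector $u$ and an orthogonal projection $\Pi$ of rank $p$, each of the events $\langle u,\xi^k\rangle\ge a$ and $\|\Pi\xi^k\|\ge a$ has probability
$$(1-a^2/R^2)^{n/2}e^{o(n)}.$$

**Step 1: $\mathbb B\subseteq S$ with probability tending to one.** Choose $a\in(1,R)$ with $(1-a^2/R^2)^{1/2}\ge(r/R)e^{-\tau/2}$. For a fixed unit vector $u$, the probability that $\max_k\langle u,\xi^k\rangle<a$ is at most $\exp(-e^{\tau n/2+o(n)})$. A union bound over an $(a-1)/2$-net of the unit sphere, of size $e^{O(n)}$, shows that the support function of $S$ is at least $1$ on the whole sphere.

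**Step 2: a count for all projections.** Let $\varepsilon=2^{-i}$ with $1\le i\le m$. For fixed $\Pi$, the expected number of $k$ with $\|\Pi\xi^k\|\ge1+\varepsilon/2$ is at most
$$e^{\tau n+o(n)}(1-\varepsilon/r^2)_+^{n/2}\le e^{-n\varepsilon/(4r^2)+o(n)} .$$
The probability that there are at least $N$ such indices is at most the $N$th power of this bound.

The rank $p$ projections have an $\varepsilon/4$-net in operator norm of size at most $(48p/\varepsilon)^{np}$, obtained by approximating the vectors of an orthonormal basis of the range. Take for $N$ the least integer above $4pr^2\varepsilon^{-1}\log(48p/\varepsilon)$, and apply a union bound. With probability tending to one,
$$\#\{k:\|\Pi\xi^k\|\ge1+\varepsilon\}\le4pr^2\varepsilon^{-1}\log(48p/\varepsilon)\tag{9}$$
for all $\Pi$ and all these $\varepsilon$.

**Step 3: conclusion.** Fix an outcome with both properties. Let $A=f+C$, and let $\Pi$ be the orthogonal projection onto the range $Y$ of $A^*$. The singular values of $A$ lie in $[\frac12,\frac32]$. Hence the cone $-A^*\mathbb R^p_+$ occupies a fraction at least $6^{-p}$ of the unit sphere of $Y$.

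If $1\le\|\Pi\xi^k\|\le1+2\varepsilon$, the cap $\{u:\langle u,\xi^k\rangle\ge1\}$ of that sphere has measure $O_p(\varepsilon^{(p-1)/2})$. By (8) and (9), the caps of the points with $\|\Pi\xi^k\|\ge1+\delta$ have total measure $O_p(c_p)$. For $c_p$ small enough, some unit vector $u\in-A^*\mathbb R^p_+$ avoids them all.

Let $\hat x$ be a point $\xi^k$ that maximizes $\langle u,\cdot\rangle$ on $S$. It is weak efficient and $\langle u,\hat x\rangle\ge1$. Hence $1\le\|\Pi\hat x\|<1+\delta$.

Put $x:=\Pi\hat x/\|\Pi\hat x\|\in\mathbb B\subseteq S$. Since $A=A\Pi$, we have $|A(x-\hat x)|\le2\delta$. Moreover,
$$\|x-\hat x\|^2\ge R^2-(1+\delta)^2\ge r^2-3\delta\ge r^2/4 .\qquad∎$$

## 6 A counterexample for tilts with three objectives

For $p=3$ and $s=2$, the series in (6) diverges. We therefore replace the fixed set $K$ by a recursive construction, in which the total improvement offered by the added points stays below a prescribed constant.

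For $u\in\ell_2$ put $G_0(u):=0$ and, for $k\ge1$,
$$L_k(u):=G_{k-1}(u)+u_k,\qquad G_k(u):=\min\Big\{g\ge G_{k-1}(u):\sum_{j\le k}(L_j(u)-g)_+\le\tfrac1{10}\Big\}.$$

**Lemma 12 (Bounded total excess).** *Each $G_k$ is convex and continuous, depends only on $u_1,\dots,u_k$, and satisfies $0\le G_k(u)\le5\|u\|^2$. The sequences $G_k(u)$ and $L_k(u)$ have a common limit $G(u)$, and*
$$\sum_{k\ge1}(L_k(u)-G(u))_+\le\tfrac1{10}.\tag{10}$$

*Proof.* The function $G_k$ is the maximum of $G_{k-1}$ and of the functions
$$\frac1{|J|}\Big(\sum_{j\in J}L_j-\frac1{10}\Big),\qquad\emptyset\ne J\subseteq\{1,\dots,k\}.$$
By induction it is convex, continuous and nonnegative, and it depends only on the first $k$ coordinates.

Fix $u$ and put $E_k(g):=\sum_{j\le k}(L_j-g)_+^2$. Then
$$E_k(G_{k-1})\le E_{k-1}(G_{k-1})+u_k^2 .$$
By the definition of $G_k$, we have $E_k'\le-\frac15$ on $[G_{k-1},G_k)$. Therefore
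$$E_k(G_k)+\tfrac15(G_k-G_{k-1})\le E_{k-1}(G_{k-1})+u_k^2 .$$
Summation gives $G_k\le5\|u\|^2$. So $G_k$ increases to a finite limit $G$, and $L_k\to G$ because $u_k\to0$. Since $G\ge G_k$, every partial sum in (10) is at most $\frac1{10}$. ∎

*Proof of Theorem 1(iii).* We work in the Hilbert space $X=\ell_2\times\mathbb R^3$, which is isometric to $\ell_2$, with the objective $f(x,y):=y$.

**Step 1: the feasible set.** Let $\Gamma:=\{\mu\in\mathbb R^3:\mu\cdot\mathbf 1=1,\ |\mu|\le3\}$. Choose $\mu^k\in\Gamma$ so that every point of $\Gamma$ is a cluster point of $(\mu^k)$. For $k\ge1$, $\|u'\|\le1$ and $v\in\partial G_{k-1}(u')$, put
$$z(k,u',v):=\Big(v+e_k,\ \big(|\mu^k|^2+\langle v,u'\rangle-G_{k-1}(u')\big)\mathbf 1-2\mu^k\Big).$$
By Lemma 12, $v_k=0$. Also $0\le G_{k-1}\le20$ on $2\mathbb B$, so $\|v\|\le20$. Hence these points form a bounded set. Let $S$ be their closed convex hull, described by countably many linear inequalities.

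For $\|u\|\le1$ and $\mu\in\Gamma$, let $\Psi(x,y):=\langle u,x\rangle-\mu\cdot y$. The subgradient inequality gives
$$\Psi(z(k,u',v))\le|\mu|^2+L_k(u)-|\mu-\mu^k|^2,\tag{11}$$
with equality when $u'=u$.

**Step 2: choice of the weight.** Let $w=(w^0,a)\in X$ with $\|w\|\le\frac14$. Then $\beta:=1-a\cdot\mathbf 1\in[\frac12,\frac32]$. For $\lambda\in\Delta$ we have
$$\lambda\cdot f_w=-\beta\Psi,\qquad\text{where } u:=w^0/\beta,\quad\mu:=(\lambda-a)/\beta .$$
The vector $u$ has norm at most $\frac12$ and does not depend on $\lambda$. As $\lambda$ ranges over $\Delta$, the point $\mu$ ranges over a triangle in $\Gamma$ of area
$$\frac{\sqrt3}{2\beta^2}\ge\frac{2\sqrt3}9>\frac\pi{10}.$$
By (10), the open discs with centres $\mu^k$ and radii $(L_k(u)-G(u))_+^{1/2}$ have total area at most $\pi/10$. So we can choose $\lambda\in\Delta$ whose $\mu$ lies in none of them. By (11),
$$\Psi\le|\mu|^2+G(u)\quad\text{on }S.$$

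**Step 3: a solution that is not well-posed.** Pick $v^k\in\partial G_{k-1}(u)$ and put $z^k:=z(k,u,v^k)$. Pass to a subsequence along which $\mu^k\to\mu$ and $z^k$ converges weakly to some $\hat z\in S$.

Equality in (11), together with $L_k(u)\to G(u)$, gives $\Psi(\hat z)=|\mu|^2+G(u)$. Thus $\hat z$ minimizes $\lambda\cdot f_w$ on $S$, and so it is weak efficient for $(P_w)$.

Since $f_w$ is linear, $d_{f_w}(z^k,\hat z)\to0$. However, the $k$th coordinate of the first component of $z^k$ equals $1$, so $\liminf\|z^k-\hat z\|\ge1$. Hence $\hat z$ is not well-posed. ∎

Step 2 uses that $u$ is independent of $\lambda$. This fails for a general map $C$, which is why the construction does not settle the borderline case left open in Section 1.

## References

1. K. Ball, An elementary introduction to modern convex geometry, in *Flavors of Geometry*, MSRI Publ. 31, Cambridge University Press, 1997, 1–58.
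2. M. Bianchi, E. Miglierina, E. Molho, R. Pini, Some results on condition numbers in convex multiobjective optimization, arXiv:1201.5795.
3. J. M. Borwein, D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, *Trans. Amer. Math. Soc.* 303 (1987), 517–527.
4. D. Dentcheva, S. Helbig, On variational principles, level sets, well-posedness, and ε-solutions in vector optimization, *J. Optim. Theory Appl.* 89 (1996), 325–349.
5. G. Ewald, D. G. Larman, C. A. Rogers, The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika* 17 (1970), 1–20.
6. M. Fabian, Lipschitz smooth points of convex functions and isomorphic characterizations of Hilbert spaces, *Proc. London Math. Soc.* 51 (1985), 113–126.
7. C. Finet, L. Quarta, C. Troestler, Vector-valued variational principles, *Nonlinear Anal.* 52 (2003), 197–218.
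8. I. Ginchev, A. Guerraggio, M. Rocca, From scalar to vector optimization, *Appl. Math.* 51 (2006), 5–36.
9. M. A. Goberna, N. Kanzi, Optimality conditions in convex multiobjective SIP, arXiv:1608.03115.
10. N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, H. Teramoto, Topology of Pareto sets of strongly convex problems, arXiv:1904.03615.
11. N. Hamada, S. Ichiki, Simpliciality of strongly convex problems, arXiv:1912.09328.
12. E. Hazan, A. Agarwal, S. Kale, Logarithmic regret algorithms for online convex optimization, *Mach. Learn.* 69 (2007), 169–192.
13. J. Lindenstrauss, D. Preiss, J. Tišer, *Fréchet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces*, Princeton University Press, 2012.
14. C. G. Liu, K. F. Ng, W. H. Yang, Merit functions in vector optimization, *Math. Program.* 119 (2009), 215–237.
15. J. Matoušek, E. Matoušková, A highly non-smooth norm on Hilbert space, *Israel J. Math.* 112 (1999), 1–27.
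16. M. Rocca, Genericity of well-posed vector optimization problems, arXiv:2106.00361.
17. C. Stegall, Optimization of functions on certain subsets of Banach spaces, *Math. Ann.* 236 (1978), 171–176.
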